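\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Which moments can a polynomial in Gaussian matrices have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all large $N$ moment sequences of polynomials, not necessarily Hermitian, in independent GUE matrices. A sequence $\mu_k$ occurs if and only if $\sum_k\mu_kt^k/k$ is an algebraic series plus the logarithm of an algebraic series. The algebraic part gives the derivative of the moments with respect to the frequency $w$ of the Gaussian weight. Hence the moments of a homogeneous polynomial, unless they all vanish, determine its degree. For a nonconstant Hermitian polynomial, and all but finitely many $w$ (all $w$ if it is homogeneous), the resolvent satisfies a quadratic equation in just two cases. Either the polynomial has degree one and the density is Wigner's, or it is a shifted and rescaled radial matrix and the density is Marchenko--Pastur with integer parameter. An example shows that exceptional values of $w$ exist.
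\end{abstract}

\section{Introduction}

The eigenvalues of a large Gaussian Hermitian matrix follow, in suitable units, the semicircle law \cite{Wigner}
\begin{equation}\label{wigner}
\frac1{2\pi}\sqrt{4-x^2},\qquad |x|\le2 .
\end{equation}
Masuku and Rodrigues \cite{MR} asked how much of this survives for several matrices. For the radial matrix $\sum_{A=1}^mZ_A^\dagger Z_A$, built from $m$ complex or $2m$ Hermitian matrices, they obtained the Marchenko--Pastur density \cite{MP}
\begin{equation}\label{radial}
\frac{\sqrt{(\rho_+-\rho)(\rho-\rho_-)}}{2\pi\rho},\qquad \rho_\pm=(\sqrt m\pm1)^2 ,
\end{equation}
which for $m=1$ is half a semicircle in the variable $\sqrt\rho$. They left open whether their results continue to an odd number of Hermitian matrices, where $m$ would be a half-integer.

Both questions belong to an inverse problem. The radial matrix is one polynomial among many, and one would like to know which laws a polynomial in Gaussian matrices can have, and what the law reveals about the polynomial.

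The direct problem is well understood. The moments have a large $N$ limit \cite{Voi}, and the limiting resolvent is an algebraic function \cite{SS,And}. For noncomposite Hermitian polynomials the local bulk statistics are universal away from finitely many energies \cite{GHW}. Less is known in the inverse direction. A normal ordered polynomial of a single order greater than one is never semicircular, because its fourth moment is too large \cite{KNPS}. An ordinary polynomial, even a homogeneous one, mixes several orders, and that test does not apply to it. Moreover, a sum of free variables can be semicircular when the summands are not \cite{BV}.

We consider independent $N\times N$ Hermitian matrices $X_1,\dots,X_d$ with weight $\exp(-\frac12Nw^2\sum_a\Tr X_a^2)$, $w>0$. For a noncommutative polynomial $P$ with complex coefficients, put
\[
\mu_k=\lim_{N\to\infty}\frac1N\,\mathbb E\Tr P(X)^k,\qquad
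F(t)=\sum_{k\ge1}\frac{\mu_k}{k}t^k,\qquad
G(z)=\sum_{k\ge0}\frac{\mu_k}{z^{k+1}} .
\]
A power series is called algebraic if it is algebraic over $\C(t)$. Our first result solves the inverse problem for moments.

\begin{theorem}\label{T1}
Fix $w$. A sequence of complex numbers $(\mu_k)_{k\ge1}$ is the moment sequence of a polynomial, not necessarily Hermitian, if and only if
\begin{equation}\label{split}
F(t)=a(t)+\log b(t)
\end{equation}
with algebraic power series $a,b$ such that $a(0)=0$ and $b(0)=1$. Ten Hermitian matrices always suffice.
\end{theorem}

This condition is strictly stronger than algebraicity of $G$. For instance, the moments of (\ref{radial}) occur exactly when $m$ is rational. Those of every one-cut one-matrix model with polynomial potential also occur. The two terms of (\ref{split}) carry separate information.

\begin{theorem}\label{T2}
The decomposition (\ref{split}) is unique, and $a=\frac w2\,\partial_wF$. Thus, if two polynomials have the same moments at one value of $w$, their moments have the same $w$-derivatives there. In particular, two homogeneous polynomials with the same moments $(\mu_k)_{k\ge1}$, not all zero, have the same degree.
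\end{theorem}

For Hermitian $P$, the $\mu_k$ are the moments of the limiting distribution of eigenvalues. We say that it has the \emph{Wigner form}, or the \emph{radial form with parameter $m\ge1$}, if it is the image of (\ref{wigner}), or of (\ref{radial}), under a map $x\mapsto c+\lambda x$ with $\lambda\ne0$. The \emph{number of sheets} is the degree of $G$ over $\C(z)$. One-matrix models whose potential has a rational derivative have at most two sheets, by the loop equation \cite{BIPZ}.

\begin{theorem}\label{T3}
Let $P$ be Hermitian of degree $n\ge1$. The following hold for all but finitely many $w$, and for all $w$ if $P$ is homogeneous.

(i) The number of sheets is at least $1+n/\gcd(n,2)$.

(ii) There are at most two sheets if and only if $n=1$ or
\begin{equation}\label{radialP}
P=c+\lambda\sum_{A=1}^mZ_A^\dagger Z_A,\qquad Z_A=\sum_au_{Aa}X_a ,
\end{equation}
with $c$ and $\lambda\ne0$ real and $u_1,\dots,u_m\in\C^d$ orthonormal.

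(iii) The density has the Wigner form if and only if $n=1$. It has the radial form with parameter $m$ if and only if $m$ is an integer and (\ref{radialP}) holds.
\end{theorem}

The closest precedent for the necessity of (\ref{split}) is Kontsevich's theorem \cite{Kon,KR} that $e^F$ is algebraic for elements of the group ring of a free group. For Gaussian matrices this already fails for $P=X_1$, and Theorem \ref{T2} identifies the correction. Our construction for the converse develops the non-Hermitian master field $\ell^\dagger+\sum_kc_k\ell^k$ of Voiculescu (see \cite{NS,GG}), which is in general an infinite series in a creation operator $\ell$.

The paper is organized as follows. Section 2 introduces the generating functions. Section 3 derives (\ref{split}) from the Schwinger--Dyson equations and proves Theorem \ref{T2}. Section 4 constructs a polynomial with prescribed moments. Section 5 counts sheets. Section 6 completes the proof of Theorem \ref{T3} and discusses the exceptional frequencies. Section 7 is a summary.

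\section{Gaussian ensemble and generating functions}

Write $\tau(B)=\lim N^{-1}\mathbb E\Tr B(X)$. We use the following standard facts \cite{Voi,NS}. The functional $\tau$ is a trace, and its value on a word is the sum over noncrossing pairings of equal letters, with a factor $w^{-2}$ per pair. Equivalently, it obeys the Schwinger--Dyson equations
\begin{equation}\label{SD}
\tau(X_aB)=w^{-2}(\tau\otimes\tau)(\partial_aB),\qquad
\partial_aB=\sum_{B=B_1X_aB_2}B_1\otimes B_2 ,
\end{equation}
for every word $B$. For a complex matrix $Z=(X_1+iX_2)/\sqrt2$, the letter $Z$ pairs only with $Z^\dagger$. All generating functions are formal series in $t=1/z$, and (\ref{SD}) is applied to them coefficient by coefficient.

Since $g=G(z)=t+O(t^2)$, we may use $g$ as the variable. Define
\begin{equation}\label{leg}
\Lambda(g)=F(1/z)-\log(zg)+zg-1\qquad\text{at }g=G(z).
\end{equation}
As $dF/dz=1/z-G$, the right side is stationary in $z$ at fixed $g$. Hence
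\begin{equation}\label{R}
z=\frac1g+\Lambda'(g).
\end{equation}
So $\Lambda'$ is the $R$-transform. It determines the moments, and it is additive when polynomials in disjoint sets of matrices are added \cite{NS}. Stationarity also gives, for $P=P_0+\epsilon B$,
\begin{equation}\label{var}
\partial_\epsilon\Lambda\big|_g=\partial_\epsilon F\big|_z=\langle B\rangle,
\qquad \langle B\rangle:=\tau\big(B(z-P)^{-1}\big).
\end{equation}
The Wigner and radial forms correspond respectively to \cite{NS}
\begin{equation}\label{two}
\Lambda=cg+\tfrac12\lambda^2g^2,\qquad\quad \Lambda=cg-m\log(1-\lambda g).
\end{equation}

Let $\E$ be the set of series of the form (\ref{split}). Rational powers of algebraic series with constant term $1$ are algebraic, so $\E$ is a vector space over $\mathbb Q$.

\begin{lemma}\label{L1}
(i) An element of $\E$ determines $a$ and $b$.

(ii) For $\lambda\ne0$, the series $m\log(1-\lambda t)$ is in $\E$ if and only if $m\in\mathbb Q$.

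(iii) $F\in\E$ if and only if $\Lambda\in\E$.
\end{lemma}

\begin{proof}
Take a connected compact Riemann surface on which $t,a,b$ are meromorphic. The form $db/b$ has only simple poles, with integer residues. The form $da$ has no residues, and has a multiple pole at each pole of $a$. If $a+\log b=0$, then $a$ has no poles, so $a=0$ and $b=1$. This gives (i).

If $m\log(1-\lambda t)=a+\log b$, the residue of the differential at a point over $t=1/\lambda$ is $m$ times the ramification index. It is an integer, so $m$ is rational. The converse in (ii) is clear.

If $F$ or $\Lambda$ is in $\E$, its derivative is algebraic, so $t$ and $g$ are algebraic series in one another. Then $zg=g/t$ is algebraic with constant term $1$, and (\ref{leg}) gives (iii).
\end{proof}

\section{Determinant}

We now prove that $F\in\E$ for every polynomial $P$. We use the linearization method of \cite{HT} and a log-determinant identity of a type known for linear matrix models \cite{HLN,MS}.

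Form a directed graph with a root $0$. For each nonconstant monomial $\gamma X_{a_1}\cdots X_{a_j}$ of $P$, attach at the root a cycle of length $j$, with successive edge weights $\gamma X_{a_1},X_{a_2},\dots,X_{a_j}$. The weighted adjacency matrix is $\mathcal X=\sum_aA_aX_a$, with constant matrices $A_a$. Let $A_0$ have the constant term of $P$ as its $00$ entry, and zeros elsewhere. Put
\[
T=\operatorname{diag}(t,1,\dots,1),\qquad L=T^{-1}-A_0-\mathcal X,\qquad M=\tau(L^{-1}),
\]
with $\tau$ applied entrywise. The series $L^{-1}=\sum_k(T(A_0+\mathcal X))^kT$ is a sum over paths, with a factor $t$ for each visit to the root. Every cycle passes through the root, so each power of $t$ comes from finitely many paths. With $\sigma=1/w$, the entries of $M$ therefore lie in $\C[\sigma][[t]]$, and $M_{00}=G$.

Equation (\ref{SD}) gives $\tau(X_aL^{-1})=\sigma^2MA_aM$. Applying $\tau$ to $LL^{-1}=1$, we obtain the closed equation
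\begin{equation}\label{MDE}
\big(T^{-1}-A_0-\sigma^2\eta(M)\big)M=1,\qquad \eta(M)=\sum_{a=1}^dA_aMA_a .
\end{equation}
After multiplication by $T$ this is a polynomial system for the entries of $M$, whose Jacobian matrix at $t=\sigma=0$ is the identity. A solution of a square polynomial system with nonzero Jacobian is algebraic over the field of coefficients \cite[Ch.~VIII, \S5]{Lang}. So each entry satisfies an irreducible polynomial equation
\begin{equation}\label{alg}
E_{ij}(t,\sigma,M_{ij})=0 .
\end{equation}
Being irreducible, $E_{ij}$ has no factor $\sigma-\sigma_0$. The equation thus remains nontrivial at every fixed $\sigma$, and $M$ is algebraic in $t$ for every $w$.

Differentiate (\ref{MDE}) with respect to $z$. Since the bilinear form $\Tr M_1\eta(M_2)$ is symmetric,
\[
-\frac{d}{dz}\log\det M=\Tr\Big(M\frac{dM^{-1}}{dz}\Big)
=G-\frac{\sigma^2}2\frac d{dz}\Tr M\eta(M).
\]
Comparing with $dF/dz=1/z-G$, we find
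\begin{equation}\label{det}
e^{F-a}=\text{const}\cdot z\det M,\qquad a:=-\frac{\sigma^2}2\Tr M\eta(M).
\end{equation}
Hence $a$ and $b=e^{F-a}$ are algebraic.

To identify $a$, note that $-2a=\Tr\tau(\mathcal XL^{-1})$. This is a sum over closed paths with one marked edge of $\mathcal X$. Use the trace property to start each path at the beginning of the marked cycle. A cycle of length $j$ can be marked in $j$ ways. If $P_j$ is the homogeneous part of $P$ of degree $j$, it follows that
\[
-2a=\sum_{k\ge1}t^k\,\tau\Big(\sum_jjP_j\,P^{k-1}\Big)=-w\,\partial_wF .
\]
The last step holds because $\tau$ of a word of length $l$ is proportional to $w^{-l}$. In particular $a(0)=0$ and $b(0)=1$. This proves the necessity in Theorem \ref{T1} and, with Lemma \ref{L1}(i), the first two assertions of Theorem \ref{T2}.

If $P$ is homogeneous of degree $n$, then $\mu_k\propto w^{-nk}$, so
\begin{equation}\label{homog}
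a=-\frac n2\,(zG-1).
\end{equation}
Both $a$ and $G$ are determined by the moments. So is $n$, unless $zG=1$. This completes the proof of Theorem \ref{T2}.

\section{Polynomials with prescribed large $N$ moments}

By rescaling the matrices we may take $w=1$. In view of Lemma \ref{L1}(iii), we must realize an arbitrary $\Lambda\in\E$. We first put an algebraic series into fixed point form, by a familiar reduction (compare \cite{Fur}).

\begin{lemma}\label{L2}
For every algebraic power series $f(g)$ there are polynomials $H,K$ in two commuting variables such that $f=H(g,\xi)$, where $\xi(g)$ is the unique power series satisfying
\begin{equation}\label{fix}
\xi=g^2K(g,\xi).
\end{equation}
\end{lemma}

\begin{proof}
Let $E(g,y)$ be an irreducible polynomial with $E(g,f)=0$. The series $E_y(g,f)$ is nonzero. Let $e$ be its order and put $k=e+2$. Choose a polynomial $p(g)$ with $f=p+g^k\xi$ and $\xi=O(g^2)$. Taylor's formula gives
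\[
0=E(g,p)+g^{e+k}v(g)\,\xi+g^{2k}\xi^2E_2(g,\xi),
\]
where $v$ and $E_2$ are polynomials and $v(0)\ne0$. So $E(g,p)$ is divisible by $g^{e+k+2}$, and $v\xi=g^2K_0(g,\xi)$ for a polynomial $K_0$. Choose polynomials $v_1,v_2$ with $v_1v=1-g^2v_2$. Then $\xi=g^2(v_2\xi+v_1K_0)$, which has the form (\ref{fix}). Such an equation determines the coefficients of $\xi$ recursively.
\end{proof}

Let $Z,Y,W$ be independent complex Gaussian matrices. Choose any ordering of the letters in $H(Z,Y)$ and $K(Z,Y)$, and set
\[
Q=Z^\dagger+Y^\dagger Z\,K(Z,Y).
\]
The letter $Y^\dagger$ will act as a Lagrange multiplier imposing (\ref{fix}), as in diagrammatic proofs of Lagrange inversion \cite{Abd}. The letter $Z$ that follows it makes the unwanted loop diagrams nonplanar.

\begin{lemma}\label{L3}
$\tau(Q^k)=0$ for all $k\ge1$.
\end{lemma}

\begin{proof}
A word in $Q^k$ consists of short blocks $Z^\dagger$ and long blocks $Y^\dagger Z\beta$, where $\beta$ is a word in $Z,Y$. Place it on a circle, and suppose that it has a noncrossing pairing. Then there is at least one long block. Send each long block to the long block containing the partner of its $Y^\dagger$. This map of a finite set has a periodic point $B=Y^\dagger Z\beta$.

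The chord from the second letter of $B$ ends at a short block, and cuts the circle into two arcs. The first arc contains the $Y^\dagger$ of $B$, and the second contains $\beta$. Every other long block lies entirely in one arc. Since chords do not cross, the chain of chords that starts from the $Y^\dagger$ of $B$ stays in the first arc. It therefore cannot return to a letter $Y$ of $\beta$, contradicting periodicity.
\end{proof}

\begin{lemma}\label{L4}
With $f,H,K$ as in Lemma \ref{L2},
\[
\Lambda_{Q+H(Z,Y)}=gf(g),\qquad
\Lambda_{Q+H(Z,Y)W^\dagger W}=-\log\big(1-gf(g)\big).
\]
\end{lemma}

\begin{proof}
Let $P$ be $Q+\epsilon H$ or $Q+\epsilon HW^\dagger W$. In both cases $\partial_{Z^\dagger}P=1\otimes1$ and $\partial_{Y^\dagger}P=1\otimes ZK$. Put $\xi=\langle ZK\rangle$, and recall that $\langle1\rangle=g$. For a polynomial $B$ containing neither $Z^\dagger$ nor $Y^\dagger$, the Schwinger--Dyson equations give
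\[
\langle ZB\rangle=g\langle B\rangle,\qquad \langle YB\rangle=\xi\langle B\rangle .
\]
By induction, $\langle h(Z,Y)B\rangle=h(g,\xi)\langle B\rangle$ for every polynomial $h$. Taking $h=ZK$ and $B=1$ yields (\ref{fix}). So $\xi$, as a series in $g$, is the series of Lemma \ref{L2} for every $\epsilon$, and $\langle HB\rangle=f\langle B\rangle$.

In the first case (\ref{var}) now reads $\partial_\epsilon\Lambda=gf$. In the second, the Schwinger--Dyson equation for the letter $W^\dagger$ gives
\[
\langle W^\dagger W\rangle=g+\epsilon g\langle HW^\dagger W\rangle=g+\epsilon gf\langle W^\dagger W\rangle ,
\]
so $\partial_\epsilon\Lambda=gf/(1-\epsilon gf)$. By Lemma \ref{L3}, $\Lambda=0$ at $\epsilon=0$. Integrating to $\epsilon=1$ proves both formulas.
\end{proof}

Given $\Lambda=\tilde a+\log\tilde b\in\E$, use the first formula with $f=\tilde a/g$. Use the second, in three new matrices, with $f=(1-1/\tilde b)/g$. The sum of the two polynomials has the required $\Lambda$ and involves five complex matrices. Theorem \ref{T1} is proved.

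Two applications were announced in the Introduction. By (\ref{two}) and Lemma \ref{L1}, the moments of (\ref{radial}) occur exactly for rational $m$. The half-integer case is explicit. The series $f=(1-\sqrt{1-g})/g$ satisfies $f=\frac12+\frac g2f^2$, and hence $f=\frac12+\frac g8+\frac{g^2}4f^2(f+\frac12)$. Therefore
\[
Z^\dagger+\tfrac14Y^\dagger ZH^2\big(H+\tfrac12\big)+HW^\dagger W+\sum_{A=1}^jZ_A^\dagger Z_A,
\qquad H=\tfrac12+\tfrac18Z+Y,
\]
with all matrices independent, has the moments of (\ref{radial}) for $m=j+\frac12$.

Next, take a one-matrix model with polynomial potential and support $[c-2r,c+2r]$, and put $z=c+r(u+1/u)$. The one-cut solution \cite{BIPZ} makes $G$ a polynomial in $u$, and $G\,dz$ has residue $-1$ at $u=0$. Thus $F-\log(zu/r)$ is algebraic, and $F\in\E$. All planar moments of the interacting model are reproduced by one polynomial in Gaussian matrices.

\section{Sheets of the resolvent}

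We prove Theorem \ref{T3}(i), starting with homogeneous $P$. A nonzero Hermitian polynomial has $\mu_2>0$, since in the Fock space representation the top component of $P$ applied to the vacuum is a positive multiple of its top coefficient tensor. So $y=zG$ is not constant. By (\ref{homog}) and $dF=-(y-1)\,dz/z$,
\begin{equation}\label{form}
\frac n2\,dy-(y-1)\frac{dz}z=\frac{db}b .
\end{equation}
Consider a pole of $y$, of order $p\ge1$, on a compact Riemann surface where $z,y,b$ are meromorphic. In a local coordinate $\zeta$, write $y\sim\gamma\zeta^{-p}$ and $z\sim\gamma'\zeta^{-e}$, with $e\in\mathbb Z$ and $\gamma,\gamma'\ne0$. The coefficient of $\zeta^{-p-1}d\zeta$ on the left of (\ref{form}) is $\gamma(e-np/2)$. The right side has at most a simple pole, so
\begin{equation}\label{ratio}
e=np/2 .
\end{equation}
Thus $y$ has poles only over $z=\infty$, and grows like $z^{2/n}$ at each of them.

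The ratio $e/p$ is unchanged by finite coverings, so (\ref{ratio}) also holds on the Riemann surface of $\C(z,G)$. There $y$ has at least one pole, and $e\ge n/\gcd(n,2)$ sheets meet at it. The point where $y=1+O(1/z)$ is a different point over $z=\infty$. This gives at least $1+n/\gcd(n,2)$ sheets. For $n=2j$ the bound is attained by $(Z^\dagger)^jZ^j$, whose moments at $w=1$ are the Fuss--Catalan numbers \cite{NS}, with $y^{j+1}=z(y-1)$.

Now let $P=P_n+\dots+P_0$ be any Hermitian polynomial of degree $n$, and suppose that it has at most $k$ sheets for infinitely many $w$. By (\ref{alg}) and Gauss's lemma, the irreducible equation for $G$ at fixed $w$ has degree in $t$ at most some $h$ independent of $w$. For those $w$, the series
\begin{equation}\label{dep}
t^iG^j,\qquad 0\le i\le h,\quad 0\le j\le k,
\end{equation}
are therefore linearly dependent. This property is unchanged when $P$ is replaced by $w^nP$. The moments of $w^nP$ at frequency $w$ are those of
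\[
P_n+wP_{n-1}+\dots+w^nP_0
\]
at frequency $1$, and so are polynomials in $w$. Linear dependence of (\ref{dep}) means that all maximal minors of the array of coefficients vanish. Each minor is now a polynomial in $w$ with infinitely many zeros, so it also vanishes at $w=0$. Hence $P_n$ has at most $k$ sheets, and $k\ge1+n/\gcd(n,2)$. This proves (i).

\section{Densities of Wigner and radial form}

By (i), outside the exceptional set a resolvent with at most two sheets requires $n\le2$. Degree one gives the Wigner form. For degree two, absorb $w$ into the coefficients and write
\[
P=c+\sum_a\beta_aX_a+\sum_{a,b}C_{ab}X_aX_b ,
\]
with $c,\beta$ real and $C\ne0$ Hermitian. The matrix $S=C+C^T$ is real and symmetric. Put $\langle X_a\rangle=gv_a$ and $V_{ab}=\langle X_bX_a\rangle$. The Schwinger--Dyson equations for the letter $X_a$ give
\[
v=g(\beta+Sv),\qquad (1-gC)V=g+g^2(\beta+C^Tv)v^T .
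\]
The first equation says $g(\beta+C^Tv)=(1-gC)v$. So $V=g(1-gC)^{-1}+gvv^T$. Substituting in $\langle z-P\rangle=1$, we get
\begin{equation}\label{quad}
z=\frac1g+c+\Tr\frac{C}{1-gC}+\sum_j\beta_j^2\,\frac{g(2-s_jg)}{2(1-s_jg)^2},
\end{equation}
where $s_j$ are the eigenvalues of $S$, and $\beta_j$ now denote the components of $\beta$ in a real orthonormal eigenbasis.

The number of sheets is the degree of this rational function of $g$, that is, its number of poles counted with multiplicity. There is always a pole at $g=0$. If $\beta_js_j\ne0$ for some $j$, there is a double pole at $1/s_j$. It cannot cancel, because terms with equal $s_j$ have the same sign. If $\beta\ne0$ but all $\beta_js_j$ vanish, there is a pole at infinity and at least one from $C$. In both cases there are at least three sheets.

If $\beta=0$, there are two sheets exactly when $C$ has only one distinct nonzero eigenvalue. Then $C$ is a multiple of a projection of some rank $m$, which is (\ref{radialP}), and (\ref{quad}) is the radial form with this integer $m$. This proves (ii). By (\ref{R}) and (\ref{two}), both forms have two sheets, they are distinct, and the radial form determines $m$. This proves (iii).

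The exceptional set cannot be removed. At $w=1$, take independent matrices $X,Z_1,Z_2$ and put
\begin{equation}\label{example}
P=\tfrac14\,(X^3-3X)\big(Z_1^\dagger Z_1+Z_2^\dagger Z_2\big)(X^3-3X).
\end{equation}
With $x=2\cos\phi$, the law (\ref{wigner}) is $\pi^{-1}(1-\cos2\phi)\,d\phi$ on $[0,\pi]$, and $x^3-3x=2\cos3\phi$. Since $\cos2\phi$ is orthogonal to every polynomial in $\cos3\phi$, the matrix $(X^3-3X)^2/4$ has the limiting arcsine law on $[0,1]$. Expressed through $y=zG$, this law and the radial law are
\[
z_1(y)=\frac{y^2}{y^2-1},\qquad z_2(y)=\frac{y(y+m-1)}{y-1}.
\]
Multiplicativity of the $S$-transform \cite{NS} says that the free product has $z=z_1z_2(y-1)/y$. For $m=2$ this is $y^2/(y-1)$. So the polynomial (\ref{example}), of degree eight, has exactly the density (\ref{radial}) with $m=1$. The cancellation is an instance of the known relation between Beta and Wishart matrices \cite{CC}.

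In three further situations, the uniqueness of (\ref{split}) gives rigidity at every frequency. Call a polynomial holomorphic if it involves independent complex matrices $Z_1,Z_2,\dots$ but not their adjoints.

\begin{proposition}
The following hold for every $w$.

(i) If $H$ is holomorphic and $H+H^\dagger$ has a density of Wigner form, then $\deg H=1$.

(ii) Let $H_A$ be holomorphic with no constant term. If $\sum_AH_A^\dagger H_A$ has the density (\ref{radial}) up to a dilation, then all $H_A$ are linear and $m$ is an integer.

(iii) Let $A_0,\dots,A_d$ be Hermitian $q\times q$ matrices. The block matrix $A_0\otimes1+\sum_{a\ge1}A_a\otimes X_a$ has a limiting density of Wigner form if and only if $A_0$ is scalar and $\sum_{a\ge1}A_a^2$ is a positive scalar.
\end{proposition}

\begin{proof}
Holomorphic words are orthogonal for $\tau$, and those of length $j$ have squared norm $w^{-2j}$. In (i), drop the constant term. Then $\mu_1=0$ and $\mu_2=\sum_{j\ge1}c_jw^{-2j}$, where $c_j\ge0$ vanishes only if $H$ has no term of degree $j$. By (\ref{leg}) and (\ref{two}), the centered Wigner form has $a=-\frac12(zG-1)$. Theorem \ref{T2} gives $w\partial_w\mu_2=-2\mu_2$, so $c_j=0$ for $j\ge2$.

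In (ii), $m$ is rational by Theorem \ref{T1} and Lemma \ref{L1}, and then $a=-(zG-1)$. So $w\partial_w\mu_1=-2\mu_1$. The same argument, applied to $\mu_1$, shows that the $H_A$ are linear. Theorem \ref{T3} now applies with no exceptional set.

In (iii), repeat the derivation of (\ref{MDE}) and (\ref{det}) with $T=t\cdot1$. Now $G=\Tr M/q$, and the result is $b^q=\det(zM)$. The Wigner form has $b=zG$, so $\det M=(\Tr M/q)^q$. For large real $z$ the matrix $M$ is positive definite. Equality of the arithmetic and geometric means forces it to be scalar. By (\ref{MDE}), $A_0+\sigma^2G\sum_{a\ge1}A_a^2$ is then scalar for all large $z$, so both matrices are scalar. The second is nonzero since the law is not a point mass. Conversely, under these conditions the unique series solution of (\ref{MDE}) is scalar and has the Wigner form.
\end{proof}

\section{Summary and discussion}

The large $N$ moments of polynomials in Gaussian matrices are exactly the sequences satisfying (\ref{split}). For the radial density (\ref{radial}) with real $m\ge1$, the outcome is as follows.
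\[
\begin{array}{c|c|c}
m&\text{moments of a polynomial}&\text{density of a Hermitian polynomial}\\ \hline
\text{integer}&\text{yes}&\text{yes}\\
\text{other rational}&\text{yes}&\text{for at most finitely many }w\\
\text{irrational}&\text{no}&\text{no}
\end{array}
\]
In the middle row the finite set depends on the polynomial, and is empty if the polynomial is homogeneous. So the continuation to half-integer $m$ exists at the level of moments, but no homogeneous Hermitian radial coordinate produces it.

Two questions are not settled here. The polynomials of Section 4 are in general not Hermitian, and we have not characterized the densities of Hermitian polynomials. These obey further restrictions, such as the absence of atoms for nonconstant polynomials \cite{SS}. We also do not know whether a nonlinear Hermitian polynomial can have the Wigner form, or a radial form with noninteger $m$, at one of its exceptional frequencies. Example (\ref{example}) shows that such a coincidence does occur for $m=1$.

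\end{document}
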